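# A short proof of the boundedness criteria for solution sets in convex vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Flores-Bazán and Lara characterized when the efficient and weakly efficient solution sets of a finite-dimensional vector optimization problem are nonempty and bounded. They assume a closed convex feasible set, a polyhedral ordering cone with nonempty interior, and convex continuous linear scalarizations. Their proof imports two earlier theorems. We prove the whole result, including the imported parts, from one elementary lemma on asymptotic cones and the Weierstrass theorem. A separate compactness argument then removes polyhedrality, the other assumptions being unchanged.

**Key words.** convex vector optimization, efficiency, weak efficiency, asymptotic cones, domination property

**Mathematics subject classification.** 90C25, 90C29

## 1 Introduction

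Several objectives can rarely be minimized at the same point, so one looks for points that cannot be improved. A point is efficient when no objective can be lowered without raising another. It is weakly efficient when the objectives cannot all be lowered at once.

Formally, let $K\subseteq\mathbb R^n$, let $F:K\to\mathbb R^m$, and let $P\subsetneq\mathbb R^m$ be a closed convex cone with nonempty interior. A point $\bar x\in K$ is

- *efficient*, written $\bar x\in E$, if no $x\in K$ satisfies $F(x)-F(\bar x)\in(-P)\setminus P$;
- *weakly efficient*, written $\bar x\in E_W$, if no $x\in K$ satisfies $F(x)-F(\bar x)\in-\operatorname{int}P$.

For convex problems, Deng used asymptotic analysis to decide when $E_W$ is nonempty and compact [2] (see also [4]), and to study $E$ [3, 5]. The set $E_W$ was treated for more general cones in [7, 9]. For polyhedral cones and convex continuous data, Flores-Bazán and Lara relate six conditions on $E$ and $E_W$ in [6, Theorem 5.4], which contains their Theorem 5.2. Their proof passes through their Lemmas 4.7 and 4.9 and Theorem 5.1. It takes the existence of efficient points from [3, Theorem 2.1], and the equivalence of three of the six conditions from [7, Theorem 5.1].

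Our goal is a short proof of that theorem, under the same assumptions, using none of these results. Two observations make this possible. First, $E$, $E_W$ and all the sublevel sets involved are closed under improvement of the objectives, so a single lemma handles them all. Second, the argument that produces one efficient point produces one below *every* feasible point. Hence each objective can be minimized over $K$ by minimizing it over $E_W$, and the passage from a compact $E_W$ to the scalar problems is just the Weierstrass theorem. The proof needs neither asymptotic functions nor the representation of $E_W$ by weighted sums.

The ingredients are classical. The computation in Lemma 3.1 is the usual one behind the fact that the nonempty sublevel sets of a closed convex function share a recession cone [12, Theorem 8.7]. For solution sets, its two inclusions correspond to [6, Lemmas 4.7 and 4.9]; see also [5, Lemma 3.2]. Finding an efficient point by minimizing a sum below a given point goes back at least to [1, 13], and the resulting *domination property* is studied in [10, 11]. The sets $L(y)$ below are of the kind called colevel sets in [8]. What is offered here is the arrangement, and no priority is claimed for an individual step. Our comparison is with the proof as laid out in [6]; we have not compared it line by line with the proofs of the partial statements in [2–5, 7, 9].

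Section 2 fixes the notation, Section 3 proves the lemma, and Section 4 proves the theorem. Section 5, which is not needed for that proof, treats non-polyhedral cones.

## 2 Basic definitions and preliminaries

Throughout, $K$ is nonempty, closed and convex. Let $P^*\doteq\{q:\langle q,p\rangle\ge0\ \ \forall\,p\in P\}$, and let $\operatorname{extrd}P^*$ be its set of extreme directions. As in [6, Section 5], we assume
$$P^*\setminus\{0\}=\operatorname{co}(\operatorname{extrd}P^*).\tag{1}$$
For a closed convex cone $P\subsetneq\mathbb R^m$, this is equivalent to $\operatorname{int}P\ne\emptyset$.

Let $J\neq\emptyset$ be the set of extreme directions of norm one. The cone $P$ is polyhedral exactly when $J$ is finite. By (1) and the dual description of a closed convex cone,
$$p\in P\iff\langle q,p\rangle\ge0\ \ \forall\,q\in J,\qquad p\in\operatorname{int}P\iff\langle q,p\rangle>0\ \ \forall\,q\in J.$$

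Put $h_q\doteq\langle q,F(\cdot)\rangle$ and, for $y\in K$,
$$K_q(y)\doteq\{x\in K:h_q(x)\le h_q(y)\},\qquad K(y)\doteq\bigcap_{q\in J}K_q(y),\qquad L(y)\doteq\bigcup_{q\in J}K_q(y).$$
The definitions of the solution sets now read
$$E=\{\bar x\in K:\ h_q(x)=h_q(\bar x)\ \ \forall\,x\in K(\bar x),\ \forall\,q\in J\},\qquad E_W=\bigcap_{y\in K}L(y).\tag{2}$$
In particular, $E_W$ contains $E$, and it contains $\operatorname{argmin}_Kh_q=\bigcap_{y\in K}K_q(y)$ for each $q\in J$.

Each of the three families of sets has a cone of directions:
$$\begin{aligned}
R_q&\doteq\{v:\ y+\lambda v\in K_q(y)\ \ \forall\,y\in K,\ \forall\,\lambda>0\},\\
R_P&\doteq\{v:\ y+\lambda v\in K(y)\ \ \forall\,y\in K,\ \forall\,\lambda>0\},\\
R_W&\doteq\{v:\ y+\lambda v\in L(y)\ \ \forall\,y\in K,\ \forall\,\lambda>0\}.
\end{aligned}$$
Thus $R_P=\bigcap_{q\in J}R_q$, and $0\in R_P\subseteq R_q\subseteq R_W$ for $q\in J$.

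The asymptotic cone $A^\infty$ of a nonempty set $A\subseteq\mathbb R^n$ consists of all limits of sequences $t_kx_k$ with $x_k\in A$ and $t_k\downarrow0$. The set $A$ is bounded if and only if $A^\infty=\{0\}$: for unbounded $A$, take a cluster point of $x_k/\|x_k\|$ with $\|x_k\|\to\infty$.

Since $K$ is closed and convex, $v\in K^\infty$ means that $y+\lambda v\in K$ for all $y\in K$ and $\lambda>0$ [12, Theorem 8.2]. So $R_P$ and $R_W$ are exactly the cones (7) and (8) of [6].

## 3 The asymptotic cone of a lower set

Given $\emptyset\ne I\subseteq J$, call $A\subseteq K$ an *$I$-lower set* if $\bigcap_{q\in I}K_q(x)\subseteq A$ for every $x\in A$. Unions and intersections preserve this property. Consequently:

- for $q\in J$, the sets $K_q(y)$ and $\operatorname{argmin}_Kh_q$ are $\{q\}$-lower, and hence $J$-lower;
- $K(y)$ and $E_W$ are $J$-lower, being built from the sets $K_q(y)$;
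- $E$ is $J$-lower by (2), since for $\bar x\in E$ all points of $K(\bar x)$ have the same values $h_q$ as $\bar x$.

**Lemma 3.1.** *Let $A$ be a nonempty $I$-lower set. Assume that each $h_q$, $q\in I$, is convex and lower semicontinuous on $K$, and bounded above on $A$. Then*
$$A^\infty=\bigcap_{q\in I}R_q.$$
*In particular, $A$ is bounded if and only if $\bigcap_{q\in I}R_q=\{0\}$.*

*Proof.* Let $v\in\bigcap_{q\in I}R_q$ and $x\in A$. Then $x+kv\in A$ for all $k\in\mathbb N$, so $v\in A^\infty$.

Conversely, let $t_kx_k\to v$ with $x_k\in A$ and $t_k\downarrow0$. Fix $q\in I$, $y\in K$ and $\lambda>0$. The points $(1-\lambda t_k)y+\lambda t_kx_k$ lie in $K$ for large $k$ and converge to $y+\lambda v$. Hence $y+\lambda v\in K$ and
$$h_q(y+\lambda v)\le\lim_{k\to\infty}\Big[(1-\lambda t_k)h_q(y)+\lambda t_k\sup_Ah_q\Big]=h_q(y).$$
Thus $v\in R_q$. $\square$

**Remark 3.2.** The lemma also gives [6, Theorem 5.1]. Suppose that $h_q$ is convex and lower semicontinuous for all $q\in J$, and extend it by $+\infty$ outside $K$. Its asymptotic function, defined by $\operatorname{epi}h_q^\infty=(\operatorname{epi}h_q)^\infty$, satisfies
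$$h_q^\infty(v)=\sup_{\lambda>0}\frac{h_q(y+\lambda v)-h_q(y)}{\lambda}\qquad\forall\,y\in K$$
by [12, Theorem 8.5]. Therefore
$$R_P=\bigcap_{q\in J}\{v\in K^\infty:h_q^\infty(v)\le0\}.\tag{3}$$
If $A\in\{E,E_W\}$ is nonempty and each $h_q$, $q\in J$, is bounded above on $A$, then $A^\infty$ equals the cone (3), whether or not $J$ is finite.

Nonemptiness and lower semicontinuity are not spelled out in the statement of [6, Theorem 5.1], but both are needed, even for $m=1$ and $P=\mathbb R_+$. For the first, take $F(x)=e^x$ on $\mathbb R$. For the second, take $K=\mathbb R\times\mathbb R_+$, with $F(s,0)=s^2$ and $F(s,t)=t$ for $t>0$. This $F$ is convex and $E=E_W=\{(0,0)\}$, yet $F^\infty(1,0)\le0$.

## 4 Characterizing when $E$ and $E_W$ are nonempty and bounded

The following is [6, Theorem 5.4]. We use the convention $\sup\emptyset=-\infty$, so (b) and (c) do not presuppose that solutions exist.

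**Theorem 4.1.** *Let $K\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $P\subsetneq\mathbb R^m$ be a closed convex cone satisfying (1), with $J$ finite. Assume that $h_q$ is convex and continuous on $K$ for every $q\in J$. Consider the statements:*

(a) *$E$ is nonempty and bounded;*

(b) *$R_P=\{0\}$ and $\sup_{x\in E}\sup_{q\in J}h_q(x)<+\infty$;*

(c) *$R_P=\{0\}$ and $\sup_{x\in E_W}\sup_{q\in J}h_q(x)<+\infty$;*

(d) *$E_W$ is nonempty and compact;*

(e) *$\operatorname{argmin}_Kh_q$ is nonempty and compact for every $q\in J$;*

(f) *$R_W=\{0\}$.*

*Then* (a) $\Leftrightarrow$ (b) $\Leftarrow$ (c) $\Leftrightarrow$ (d) $\Leftrightarrow$ (e) $\Leftrightarrow$ (f).

*Proof.* The sets $K_q(y)$ are closed, and hence so are $K(y)$, $L(y)$, $E_W$ and $\operatorname{argmin}_Kh_q$. We first show that
$$R_P=\{0\}\ \Longrightarrow\ K(y)\cap E\ne\emptyset\quad\forall\,y\in K.\tag{4}$$
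Indeed, $K(y)$ contains $y$ and is compact by Lemma 3.1. So $\sum_{q\in J}h_q$ attains its minimum over $K(y)$ at some $\bar x$. If $x\in K(\bar x)$, then $x\in K(y)$, and by minimality none of the inequalities $h_q(x)\le h_q(\bar x)$ is strict. Thus $\bar x\in E$.

(a) $\Leftrightarrow$ (b) and (c) $\Leftrightarrow$ (d): Let $A$ be $E$ or $E_W$. If $A$ is nonempty and bounded, the $h_q$ are bounded on its compact closure, and Lemma 3.1 gives $R_P=\{0\}$. Conversely, if $R_P=\{0\}$ and the $h_q$ are bounded above on $A$, then $A$ is nonempty by (4) and bounded by Lemma 3.1.

(c) $\Rightarrow$ (b): This follows from $E\subseteq E_W$.

(d) $\Rightarrow$ (e): Let $\bar x$ minimize $h_q$ over the compact set $E_W$. Since (d) implies (c), we may apply (4): for every $y\in K$ there is $x\in K(y)\cap E_W$, and then
$$h_q(\bar x)\le h_q(x)\le h_q(y).$$
So $\operatorname{argmin}_Kh_q$ is nonempty. It is a closed subset of $E_W$, hence compact.

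(e) $\Rightarrow$ (f): Fix $y\in K$. For each $q\in J$, Lemma 3.1 applied to $\operatorname{argmin}_Kh_q$ gives $R_q=\{0\}$. Applied to $K_q(y)$, it then shows that this set is bounded. So the finite union $L(y)$ is bounded and contains no half-line, which forces $R_W=\{0\}$.

(f) $\Rightarrow$ (d): Since $R_q\subseteq R_W$, we again have $R_q=\{0\}$ for all $q\in J$, so $L(y)$ is bounded as above. Its closed subset $E_W$ is therefore compact. It is nonempty by (4), because $R_P\subseteq R_W$. $\square$

**Remark 4.2.** By (3), the equivalences (a) $\Leftrightarrow$ (b) and (c) $\Leftrightarrow$ (d) are [6, Theorem 5.2]. The implication (c) $\Rightarrow$ (b) cannot be reversed. For $K=\mathbb R$, $P=\mathbb R^2_+$ and $F(x)=(|x|,0)$, one has $E=\{0\}$ and $E_W=\mathbb R$.

## 5 The non-polyhedral case

The same proof covers all six conditions for general cones, once finiteness is replaced by compactness. For earlier results on $E_W$ in this setting, see [7, 9].

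**Theorem 5.1.** *Theorem 4.1 remains true if the finiteness of $J$ is dropped and all its other assumptions are kept.*

*Proof.* Finiteness was used only to obtain the following facts:

(i) a compact set $K(y)$ meets $E$;

(ii) the functions $h_q$, $q\in J$, are uniformly bounded on compact subsets of $K$;

(iii) $L(y)$ is closed;

(iv) $L(y)$ is bounded whenever every $K_q(y)$, $q\in J$, is bounded.

Choose a basis $J_0\subseteq J$ of the linear span of $P^*$, and put $S\doteq\{q\in P^*:\|q\|=1\}$.

For (i), let $\bar x$ minimize $\sum_{q\in J_0}h_q$ over $K(y)$. If $x\in K(\bar x)$, then $h_q(x)=h_q(\bar x)$ for $q\in J_0$ as before. By linearity in $q$, this holds for all $q\in J$, so $\bar x\in E$.

Expanding $q$ in the basis $J_0$ shows that $(q,x)\mapsto h_q(x)$ is continuous on $S\times K$. This gives (ii).

By (1), each $q\in S$ is a positive combination of finitely many $q_j\in J$. Hence $h_q$ is convex and $K_q(y)\subseteq\bigcup_jK_{q_j}(y)$. It follows that $L(y)=\bigcup_{q\in S}K_q(y)$. Joint continuity and the compactness of $S$ now give (iii).

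Under the hypothesis of (iv), the same inclusion shows that $K_q(y)$ is bounded for every $q\in S$. Fix $q\in S$, and choose an open ball with center $y$ and radius $r$ that contains $K_q(y)$. Then $h_q(x)>h_q(y)$ on the compact, possibly empty, set $\{x\in K:\|x-y\|=r\}$. This inequality persists for all $q'$ in a neighborhood of $q$ in $S$. For such $q'$, the convex set $K_{q'}(y)$ contains $y$ and misses the sphere, so it lies in the ball. Finitely many of these neighborhoods cover $S$, which proves (iv). $\square$

## References

[1] Benson, H.P., Existence of efficient solutions for vector maximization problems, *J. Optim. Theory Appl.*, **26** (1978), 569–580.

[2] Deng, S., Characterizations of the nonemptiness and compactness of solution sets in convex vector optimization, *J. Optim. Theory Appl.*, **96** (1998), 123–131.

[3] Deng, S., On efficient solutions in vector optimization, *J. Optim. Theory Appl.*, **96** (1998), 201–209.

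[4] Deng, S., Characterizations of the nonemptiness and boundedness of weakly efficient solution sets of convex vector optimization problems in real reflexive Banach spaces, *J. Optim. Theory Appl.*, **140** (2009), 1–7.

[5] Deng, S., Boundedness and nonemptiness of the efficient solution sets in multiobjective optimization, *J. Optim. Theory Appl.*, **144** (2010), 29–42.

[6] Flores-Bazán, F.; Lara, F., Inner and outer estimates for solution sets and their asymptotic cones in vector optimization, Preprint 2010-24, CI²MA, Universidad de Concepción. Journal version: *Optim. Lett.*, doi:10.1007/s11590-011-0366-3. Statement numbers refer to the preprint.

[7] Flores-Bazán, F.; Vera, C., Characterization of the nonemptiness and compactness of solution sets in convex and nonconvex vector optimization, *J. Optim. Theory Appl.*, **130** (2006), 185–207.

[8] Gutiérrez, C.; López, R., On the existence of weak efficient solutions of nonconvex vector optimization problems, *J. Optim. Theory Appl.*, **185** (2020), 880–902.

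[9] Huang, X.X.; Yang, X.Q., Further study on the Levitin–Polyak well-posedness of constrained convex vector optimization problems, *Nonlinear Anal.*, **75** (2012), 1341–1347.

[10] Kouada, A.I., Sur la propriété de domination et l'existence de points Pareto-efficaces en optimisation vectorielle convexe, *RAIRO Rech. Opér.*, **28** (1994), 77–84.

[11] Luc, D.T., "Theory of Vector Optimization", *Lecture Notes in Economics and Mathematical Systems*, Vol. 319, Springer-Verlag, Berlin, 1989.

[12] Rockafellar, R.T., "Convex Analysis", Princeton University Press, Princeton, 1970.

[13] Wendell, R.E.; Lee, D.N., Efficiency in multiple objective optimization problems, *Math. Program.*, **12** (1977), 406–414.
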